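# Learning Products of Interval Algebras from Minimal Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drews and D'Antoni learn symbolic automata over tuples of integers by composing learners for the individual coordinates. The costs multiply, so for a guard made of $k$ boxes in a fixed dimension $d$ their bound is of order $k^d$. We determine how far it can be lowered when the oracle returns minimal counterexamples. For deterministic learners, the optimal number of queries for a union of $k$ boxes is $\Theta(k)$ on the line, $\Theta(k\log\log k)$ in the plane, and $\Theta(dk\log k)$ when $d\ge3$ and $k\ge d^2$. A partition into $k$ disjoint boxes costs $\Theta(k)$ in every fixed dimension. The lower bounds allow membership queries and count them in the total. The upper bounds use only equivalence queries, and the planar one is achieved in polynomial time. Its analysis also shows that a classic algorithm for covering rectilinear polygons with rectangles has approximation ratio $O(\log\log \mathrm{OPT})$.

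## 1 Introduction

The transitions of a symbolic automaton are labeled with predicates, so a learner has to infer infinite sets of characters from finitely many examples. The algorithm $\Lambda^*$ of Drews and D'Antoni [6] assigns this task to a *partitioning function*. For intervals of integers, the task is easy under the assumption of Mens and Maler [15] that counterexamples are minimal, because every counterexample then marks an endpoint.

For tuples of integers, Drews and D'Antoni build a partitioning function from those of the coordinates. Their bound [6, Theorem 5] is the product of the one-dimensional costs, and they use it to explain why, on a planar benchmark, they need more queries than the specialized method of [15]. Since $k$ boxes can cut every axis into $\Theta(k)$ pieces, the bound is of order $k^d$ for fixed $d$.

We find the optimal cost over all deterministic learners.

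| Target | Optimal number of queries |
|---|---|
| partition into $k$ disjoint boxes, fixed $d$ | $\Theta(k)$ |
| union of $k$ boxes, $d=1$ | $\Theta(k)$ |
| union of $k$ boxes, $d=2$ | $\Theta(k\log\log k)$ |
| union of $k$ boxes, $d\ge3$, $k\ge d^2$ | $\Theta(dk\log k)$ |

The superlinear costs come from overlap. When other boxes conceal an endpoint, the oracle can disclose its position one bit at a time. In three dimensions, one family of concealing boxes can serve all the endpoints. In the plane, boxes that share a concealing box also obstruct one another, and only $\Theta(\log\log k)$ bits per box can be extracted. The two planar bounds are our main technical results.

Our contributions are:

- Partitioning functions that achieve these bounds without knowing $k$ (§ 3). Those for the first three rows run in polynomial time. The last is computable but not efficient.
- Matching lower bounds on the total number of membership and equivalence queries (§ 4).
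- A tight query bound for whole automata when $d\ge3$ and $k\ge d^2$, and an improved guarantee for covering polygons (§ 5).

## 2 Preliminaries

A *box* in $\mathbb N^d$ is a product of intervals $[a,b)$ with $a\in\mathbb N$ and $b\in\mathbb N\cup\{\infty\}$. The $d$-fold product $\mathcal A_d$ of the interval algebra has the finite unions of boxes as its predicates. We view a partition into predicates as a function from $\mathbb N^d$ to a fixed finite set of labels. A single predicate is a partition with two labels, *black* for its members and *white* for all other points.

A learner for a target $f$ may ask a *membership query*, which returns $f(p)$. It may also ask an *equivalence query* $h$, which either succeeds or returns a *counterexample* $p$ with $h(p)\ne f(p)$. Learners are deterministic and must end with a successful equivalence query.

**Definition 1 (Minimal counterexamples).** *A counterexample $p$ is* minimal *if no other counterexample $q$ satisfies $q\le p$ coordinatewise. The* least *counterexample is the first one in lexicographic order.*

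The least counterexample is minimal. Our upper bounds allow the oracle to return any minimal counterexample, and our lower bounds use the least one. All bounds therefore hold for both oracles.

**Definition 2 (Partitioning function, after [6]).** *A* partitioning function *maps a finite set of labeled points, the* evidence, *to a partition that agrees with it. Its* cost *on $f$ is the largest number of counterexamples received when we start with no evidence, repeatedly query its output, and add the minimal counterexample returned.*

This is the quantity $s_g(f)$ of [6], maximized over generators $g$ that supply one minimal counterexample at a time.

Let $G_j$ consist of $0$ and the $j$-th coordinates of the evidence. We call $G_1\times\dots\times G_d$ the *grid*. A *grid function* is a function whose value is unchanged when each coordinate is rounded down to the grid. Every grid function is a partition in $\mathcal A_d$.

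Logarithms are binary unless marked otherwise, and asymptotic statements assume $k\ge4$.

## 3 Learning Algorithms

### 3.1 Prediction Rules

**Definition 3 (Rule).** *A* rule *predicts the label of $p$ from the labels of the points $q\le p$, $q\ne p$. An* exception *of $f$ is a point at which the rule, applied to $f$, predicts incorrectly.*

Given a rule and evidence, define $h$ by recursion on the coordinatewise order. Evidence points receive their known labels. Every other point receives the label that the rule predicts from $h$.

**Lemma 1 (Cost of a rule).** *If $h$ is always a grid function, this construction is a partitioning function whose cost on $f$ is at most the number of exceptions of $f$.*

*Proof.* A minimal counterexample $p$ is not in the evidence, and $h$ agrees with $f$ below $p$. So $p$ is an exception of $f$ that has not been returned before. ∎

For disjoint boxes, inclusion–exclusion gives a good rule. Here $k$ is the *size of a partition* in the sense of [6].

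**Theorem 1 (Disjoint boxes).** *There is a partitioning function of cost at most $2^dk$ on every partition of $\mathbb N^d$ into $k$ labeled boxes. It runs in polynomial time for fixed $d$.*

*Proof.* Identify labels with unit vectors, and let functions vanish outside $\mathbb N^d$. The rule predicts
$$\sum_{\varepsilon\in\{0,1\}^d\setminus\{0\}}(-1)^{|\varepsilon|+1}f(p-\varepsilon)$$
if this vector is a label, and a fixed label otherwise. At an exception, the mixed difference $\sum_\varepsilon(-1)^{|\varepsilon|}f(p-\varepsilon)$ is nonzero. This difference is linear in $f$, and for one box it is supported on at most $2^d$ corners. Hence there are at most $2^dk$ exceptions.

Suppose $p_j\notin G_j$. We show $h(p)=h(p-e_j)$ by induction on the points with this $j$-th coordinate. For $\varepsilon\ne0$ with $\varepsilon_j=0$, the terms for $\varepsilon$ and $\varepsilon+e_j$ cancel by induction, which leaves $h(p-e_j)$. Thus $h$ is a grid function, and it can be computed by visiting the grid in lexicographic order. ∎

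Theorem 1 also covers unions of $k$ intervals, which partition the line into at most $2k+1$ pieces.

### 3.2 The Successor Rule

In the plane, call the first coordinate the *row* and the second the *column*. Add a white row $-1$ and white columns $-1$ and $\infty$. Let $\mathrm{next}(u,y)$ be the first white column after $u$ in row $y$.

**Definition 4 (Successor rule).** *To predict column $x$ of row $y$, let $u$ be the last white column before $x$ in that row. Let $s<y$ be the last earlier row in which column $u$ is white. Predict white if and only if $x=\mathrm{next}(u,s)$.*

The test inspects row $s$ only up to column $x$, so this is a rule.

*Example 1.* Let rows $1,3,\dots,2m-1$ and columns $1,3,\dots,2m-1$ be black. These $2m$ rectangles leave $(m+1)^2$ white regions. The rule has two exceptions for each black column, both in row $0$, and two for each black row, both in column $0$. After a black row, it resumes the earlier pattern without relearning it.

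**Theorem 2 (Rectangles).** *The successor rule defines a polynomial-time partitioning function of cost $O(k\log\log k)$ on every union of $k$ rectangles.*

Fix $k$ rectangles whose union is the target. A rectangle is *alive* in the rows that it meets. Inclusions between rectangles, and between rectangles and intervals, will always refer to their column ranges.

A *run* is a triple $o=(u,v,y)$ such that, in row $y$, columns $u$ and $v$ are white and the *interior* $(u,v)$ is nonempty and black. A rectangle *hides* $o$ if it contains $[u,v]$. Let $t(o)\ge-1$ be the last row before $y$ in which no alive rectangle hides $o$. The run is *old* if $(u,v,t(o))$ is also a run, and *fresh* otherwise.

**Lemma 2 (Fresh runs).** *A union of $k$ rectangles has $O(k\log\log k)$ fresh runs.*

We prove the lemma in § 3.3.

*Proof of Theorem 2.* Group the predictions by the pair $(u,y)$ of Definition 4. A group has no exceptions if $\mathrm{next}(u,y)=\mathrm{next}(u,s)$, and at most two otherwise. Let $v=\mathrm{next}(u,y)$, and suppose the group has an exception.

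If $v>u+1$, the run $o=(u,v,y)$ is fresh. Indeed, for an old run we have $s=t(o)$ and $\mathrm{next}(u,s)=v$.

If $v=u+1$, some rectangle with first column $u+1$ is alive in row $s$ but not in row $y$. This rectangle determines $u$. It also determines $y$, as the first row after its end in which $u$ is white. So there are at most $k$ such groups. By Lemma 2 there are $O(k\log\log k)$ exceptions in all.

It remains to check that $h$ is a grid function. A row $y\notin G_1$ copies row $y-1$: by induction along the row, the rule always takes $s=y-1$. A column $x\notin G_2$ copies column $x-1$, by induction on the rows. If $x-1$ is white in the current row, then $u=x-1$ and both columns are white in row $s$, so the prediction is white. If $x-1$ is black, then $u<x-1$. The two columns agree in row $s$, so $x\ne\mathrm{next}(u,s)$ and the prediction is black.

We can therefore evaluate the grid in lexicographic order, finding $u$ and $s$ by scanning its cells. Lemma 1 gives the bound. ∎

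### 3.3 Counting Fresh Runs

We now prove Lemma 2. Merge adjacent columns of $\mathbb N$ that no side of a rectangle separates. This preserves runs and freshness, and leaves at most $2k+3$ columns, including the two added ones. Number them consecutively. Write $|C|$ for the number of columns of a rectangle $C$, and put $w(o)=v-u+1$.

A *screen* of $o=(u,v,y)$ is a rectangle that hides $o$ and is alive in a row strictly between $t(o)$ and $y$. We use two immediate facts. Each of these rows has an alive screen. Moreover, a screen is alive only in these rows, since it is alive in neither $t(o)$ nor $y$.

If $o$ is fresh, then in row $t(o)$ an interior column is white, or $u$ is black, or $v$ is black. The last two cases are mirror images, so we count the first two.

**An interior column is white.** Among the rectangles alive in row $y$ that contain this column, choose an inclusion-maximal one, $Q$. It starts after row $t(o)$.

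Suppose two runs $o,o'$ choose $Q$. They lie in different rows, say $y<y'$. Then $t(o')<y<y'$, so a screen of $o'$ is alive in row $y$. That screen strictly contains $Q$, contradicting maximality. There are thus at most $k$ runs in this case.

**The left endpoint is black.** Choose a rectangle $C=C(o)$ that is alive in row $t(o)$ and contains $u$. It does not hide $o$, so its last column $r$ satisfies $u\le r<v$. Its last row lies in $[t(o),y)$.

Runs that choose the same $C$ lie in distinct rows. List them in order of rows as $o_j=(u_j,v_j,y_j)$. Since $C$ is alive in row $t(o_{j+1})$ and ends before $y_j$, we have $t(o_{j+1})<y_j<y_{j+1}$. So a screen of $o_{j+1}$ is alive in row $y_j$. Choose one, $R(o_j)$, that is inclusion-maximal among all rectangles alive in that row. It contains columns $r$ and $r+1$, and therefore
$$[u_{j+1},v_{j+1}]\subseteq R(o_j)\subseteq(u_j,v_j).\tag{1}$$
In particular, the widths $w(o_j)$ decrease. For $j\ge2$, let $H(o_j)$ be an inclusion-minimal screen of $o_j$ contained in $R(o_{j-1})$.

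The next two claims compare runs that may have chosen different rectangles $C$.

*Claim A. Distinct runs with the same $H$ have disjoint interiors.*

This is clear for runs in one row. Otherwise, let $o,o'$ have rows $y<y'$. Their common screen is alive after $t(o')$ and before $y$, so $t(o')<y<y'$. Hence a screen of $o'$ is alive in row $y$. If the interiors met, this screen would lie in $(u,v)$, and so be strictly contained in $H$. This contradicts the minimality of $H(o')$.

*Claim B. If $R(o)=R(o')$ and $y<y'$, then $C(o')\subseteq(u,v)$.*

Write $R$ for the common rectangle, and let $o''$ follow $o'$ in the list of $C(o')$. Since $R$ is a screen of $o''$ and is alive in row $y$, we have $t(o'')<y$. Since $R\subseteq(u',v')$ is maximal in row $y$, no rectangle alive in that row hides $o'$. Hence $y\le t(o')$.

The rectangle $C(o')$ is alive in rows $t(o'')$ and $t(o')$, and therefore in row $y$. Its last column belongs to $R\subseteq(u,v)$. As $u$ and $v$ are white in row $y$, the claim follows.

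We now classify the runs by the ratio $\rho=w(o)/|C(o)|$. There is a *middle* class, $1/16<\rho<16$. For each $B\in\{16,16^2,16^4,\dots\}$ there is a *wide* class, $B\le\rho<B^2$, and a *narrow* class, $B^{-2}<\rho\le B^{-1}$. Only $O(\log\log k)$ classes occur.

From the list of each $C$, discard the first and last run of each class. This discards $O(k\log\log k)$ runs. Because widths decrease along a list, both neighbors of every remaining run belong to its class. It suffices to show that each class has $O(k)$ remaining runs. For such a run $o=o_j$, write $c=|C(o)|$, $H=H(o)$ and $R=R(o)$.

*The middle class.* By (1), $|H|<w(o_{j-1})<16c<256\,w(o)$. The interior of $o$ has at least $w(o)/3$ columns. By Claim A, at most $768$ runs of this class share $H$.

*A wide class.* By (1),
$$Bc\le w(o)\le|H|<w(o_{j-1})<B^2c.\tag{2}$$
Let $a$ be the first column of $H$. We have $u_{j-1}<a\le u$, and $C(o)$ contains both $u_{j-1}$ and $u$. Hence $u-a<c$. Also, $v-a\ge w(o)-1\ge Bc-1$.

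Suppose another run $o'$ of the class shares $H$ and lies to the right of $o$. Claim A gives $v\le u'+1$, so
$$c'\ge u'-a+1\ge v-a\ge(B-1)c.$$
A third run farther right would have $c''\ge(B-1)^2c>Bc$. But (2) gives $Bc''\le|H|<B^2c$. So at most two runs of the class share $H$.

*A narrow class.* By (1),
$$c/B^2<w(o_{j+1})\le|R|<w(o)\le c/B.\tag{3}$$
Suppose another run $o'$ of the class shares $R$. The two rows differ, say $y<y'$. Claim B, together with (3) for both runs, gives
$$c'<w(o)\le c/B<B|R|<c',$$
which is impossible. So the class has at most $k$ remaining runs. This proves Lemma 2. ∎

### 3.4 Higher Dimensions

In general dimension we apply the halving method [11] to the ranks of the endpoints.

**Theorem 3 (Boxes).** *For every $d$, there is a computable partitioning function of cost $O(dk\log k)$ on every union of $k$ boxes. The implied constant is independent of $d$.*

*Proof.* For a power of two $K$, a *$K$-model* consists of $K$ possibly empty boxes with endpoints in $\{0,\dots,2K+1\}$, together with maps $\pi_j:G_j\to\{0,\dots,2K\}$. It labels a grid point $p$ black if $(\pi_1(p_1),\dots,\pi_d(p_d))$ lies in one of its boxes.

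Call $K$ *admissible* if $|G_j|\le2K+1$ for all $j$ and some $K$-model agrees with the evidence. Every sufficiently large $K$ is admissible. The partitioning function takes the least admissible $K$, labels the grid by majority vote of the agreeing $K$-models, and returns the resulting grid function.

Let $V_j$ consist of $0$ and the finite endpoints of the target boxes in coordinate $j$. We maintain $G_j\subseteq V_j$. Indeed, if $p_j\notin V_j$, neither the target nor the hypothesis distinguishes $p$ from $p-e_j$, so $p$ is not a minimal counterexample. It follows that at most $2dk$ counterexamples enlarge the grid. Replacing values by their ranks in $V_j$ shows that every $K\ge k$ is admissible, so only values $K<2k$ are used.

For fixed $K$, let $\phi_K$ be the fraction of $K$-models that agree with the evidence. It never increases, because a uniformly random model restricts to a uniformly random model on a smaller grid. If $K$ is in use and the counterexample is already a grid point, $\phi_K$ drops by at least half. While $K$ is in use,
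$$\phi_K\ge(2K+2)^{-d(4K+1)}.$$
So at most $1+d(4K+1)\log(2K+2)$ such counterexamples occur for this $K$. Summing over the powers of two below $2k$ completes the proof. ∎

## 4 Lower Bounds

### 4.1 Ordered Trees

A least counterexample reveals the labels of all earlier points. A hard family must therefore remain uncertain after a whole initial segment of the domain is known.

**Definition 5 (Ordered tree, cf. [3]).** *An* ordered tree *is a complete binary tree with a target at each leaf and a point $p$ at each internal node. All targets below the node agree on the points lexicographically before $p$. Those in its left subtree are white at $p$, and those in its right subtree are black at $p$.*

**Lemma 3 (Query bound).** *If a class has an ordered tree of depth $N\ge1$, then every learner that receives least counterexamples makes more than $N/5$ queries on some target in the class.*

*Proof.* Suppose $q\le N/5$ queries suffice. Follow the execution on a leaf $f$, keeping a marker that starts at the root. At an equivalence query $h$, move the marker toward $f$ until it reaches $f$ or has just left a node whose point satisfies $h(p)\ne f(p)$. Record the depth of that node if there is one.

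The execution can be reconstructed from the recorded depths and the membership answers. At an equivalence query, the marker follows the edges that agree with $h$ down to the next recorded depth, and there takes the other edge. All targets below the new marker agree up to and including the counterexample $p$, so the least counterexample is determined. If no recorded depth remains, the marker follows $h$ to the leaf $f$, and the answer is again determined.

The execution determines $f$. Writing $\mathsf H$ for the binary entropy function, we obtain the contradiction
$$2^N\le2^q\sum_{i\le q}\binom Ni\le2^{(1/5+\mathsf H(1/5))N}<2^N.\qquad∎$$

Color the slices $x_1=0,\dots,k-2$ and the region $x_1\ge k-1$ independently. The resulting targets form an ordered tree of depth $k$, which proves the lower bounds in the first two rows of the table.

### 4.2 Three or More Dimensions

**Theorem 4 (Lower bound for boxes).** *Let $d\ge3$ and $k\ge d^2$. Learning unions of $k$ boxes from least counterexamples requires $\Omega(dk\log k)$ membership and equivalence queries in total.*

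*Proof.* Let $m=\lfloor\log(k/(2d-4))\rfloor$, which is $\Omega(\log k)$. For $1\le s<2^m$, put $\lambda(s)=m-1-\nu(s)$, where $2^{\nu(s)}$ is the largest power of two dividing $s$.

Every target contains the *slabs*
$$\{x:x_1<\lambda(s),\ x_j=s\}\qquad(3\le j\le d,\ 1\le s<2^m).$$
For each $0\le i<\lfloor k/2\rfloor$, it also contains the box
$$\{x:x_2=i,\ x_j\le b_{ij}\text{ for all }j\ge3\},$$
where $b_{ij}\in[0,2^m)$. There are at most $k$ boxes in all.

A node of our tree confines each $b_{ij}$ to a dyadic interval $I_{ij}$, initially $[0,2^m)$. If $I_{ij}$ is not a singleton, let $s$ be the first element of its upper half. Define $p^{ij}$ by $x_1=\lambda(s)$, $x_2=i$ and $x_j=s$, with all other coordinates zero. This point lies in no slab, and it is black exactly when $b_{ij}$ lies in the upper half.

Let $p$ be the least point on which the targets of the node disagree. It lies in no slab, and for $i=p_2$ some $j$ satisfies $\min I_{ij}<p_j\le\max I_{ij}$. In this range, $s$ is the unique minimizer of $\lambda$. If $p_j\ne s$, then $\lambda(s)<\lambda(p_j)\le p_1$, so $p^{ij}$ would precede $p$. Hence $p_j=s$. Then $p^{ij}\le p$ coordinatewise, and so $p=p^{ij}$.

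Branching at $p$ therefore halves exactly one interval. We obtain an ordered tree of depth $\lfloor k/2\rfloor(d-2)m$, and Lemma 3 applies. ∎

### 4.3 A Game in the Plane

The planar construction draws the target row by row and postpones decisions about concealed right endpoints. We describe it as a game between a *builder* and a *chooser* on the columns $1,\dots,W$.

An *item* is a triple of columns $\ell\le\alpha\le\beta$. It represents an interval that starts at $\ell$ and ends somewhere in its *tip* $[\alpha,\beta]$. Its *shaft* is $[\ell,\alpha)$ and its *extent* is $[\ell,\beta]$. A collection of items is *quiet* if every tip with more than one column is contained in the union of the shafts.

**Definition 6 (Concealment game).** *A play starts and ends with no items. The builder has two kinds of moves.*

- *Insert an item.*
- *Delete an item whose tip is a single column lying in no other extent. Then offer splits of zero or more distinct remaining items.*

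*A* split *of $(\ell,\alpha,\beta)$ consists of two replacements, $(\ell,\alpha,\beta_0)$ and $(\ell,\alpha_1,\beta)$, where $\alpha\le\beta_0<\alpha_1\le\beta$. It must have a* witness*: a column in $(\beta_0,\alpha_1]$ that lies in no other extent just after the deletion. The chooser selects one replacement for each split.*

*After every move, the collection must be quiet, whatever the chooser selects. The* score *of a play is its number of splits.*

*Example 2.* Insert $R=(2,4,4)$ and then $X=(1,2,3)$, whose tip lies in the shaft of $R$. Delete $R$, and split $X$ into $(1,2,2)$ or $(1,3,3)$, with witness $3$. Finally delete $X$. The score is one.

**Lemma 4 (From games to trees).** *If a builder strategy always inserts at most $k$ items and scores at least $N$, then unions of $k$ rectangles have an ordered tree of depth $N$.*

*Proof.* Let row $y$ correspond to the collection after move $y$. Turn each item into a rectangle that is alive while the item is present, and that extends from $\ell$ to its final one-column tip. By quietness, the black part of row $y$ is the union of the intervals $[\ell,\alpha]$ of the collection at that time. In particular, it does not depend on later choices.

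Within a move, let the chooser decide the splits in increasing order of their witnesses. Consider a split with witness $z$, with all earlier choices fixed. The previous rows are determined. Each item split later in this move has an extent that avoids $z$ and contains a larger witness, so it lies entirely to the right of $z$.

Thus the current row, up to column $z$, depends only on the current choice. The two choices give different colors at $z$. Label this decision with the first point at which they differ. Finally, cut the tree of decisions at depth $N$, and assign to each leaf the target of any play below it. ∎

### 4.4 Composing Strategies

We nest a strategy inside itself. Just before an outer item is deleted, we use the deletion of an inner item to split it once more. The outer item conceals, for one row, everything that the inner item was concealing. The inner strategy therefore loses none of its own splits.

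**Lemma 5 (Composition).** *Suppose a strategy on $W$ columns always inserts exactly $n\ge1$ items and scores at least $\gamma n$. Then there is a strategy on $W(1+3nW)$ columns that always inserts exactly $n'=3Wn^2$ items and scores at least $(\gamma+\frac13)n'$.*

*Proof.* We simulate one *outer* copy and $M=Wn$ *inner* copies of the given strategy.

**Layout.** Replace each outer column $c$ by a *block*. The block consists of one *blank* column followed by $n$ regions of $3W$ columns each. The $i$-th region hosts the inner copy $(c,i)$.

Within its region, an inner item $(\ell,\alpha,\beta)$ is represented by $(3\ell-2,3\alpha,3\beta)$, and a witness $z$ by $3z$. This representation preserves quietness. In the absence of outer items, it also preserves the legality of all moves.

**Schedule.** We perform $M$ outer plays in succession. Before each one, advance every inner copy until its next move is a deletion, starting a new play if its previous one has ended. This takes only insertions.

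Let $R_{c,i}$ be the item that copy $(c,i)$ is about to delete. Its tip is one inner column, which corresponds to three actual columns. Call them $a_{c,i}$, $a_{c,i}+1$ and $a_{c,i}+2$. The first two lie in the shaft of the represented item, and the third is its tip. None of them lies in the extent of another inner item.

During the outer play, the $i$-th item inserted, with current value $(\ell,\alpha,\beta)$, is represented by
$$(\text{blank column of block }\ell,\ \ a_{\alpha,i},\ \ a_{\beta,i}+1).$$
No copy $(c,i)$ will move until this item is deleted. An outer split is represented by applying the same formula to both replacements. If its outer witness is $z$, then the blank column of block $z$ is an actual witness.

These collections are quiet. If an outer tip has several columns, each lies in an outer shaft, so their entire blocks lie in represented shafts. If the outer tip of item $i$ is a single column $c$, its represented tip $\{a_{c,i},a_{c,i}+1\}$ lies in the shaft of $R_{c,i}$. In particular, outer insertions can be performed directly.

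**Deletions.** Suppose the outer strategy deletes its $i$-th item $X$, whose outer tip is $c$. By the deletion rule, no other outer extent meets block $c$. Write $R=R_{c,i}$ and $a=a_{c,i}$. We make two moves.

1. Delete $R$. Split $X$, offering the tips $\{a\}$ and $\{a+1\}$, with witness $a+1$.
2. Delete $X$. Offer the splits that the outer strategy prescribes for deleting $X$, together with those that copy $(c,i)$ prescribes for deleting $R$.

In the first move, the tip $a+2$ of $R$ lies in no other extent. After the deletion, $a+1$ lies only in the extent of $X$. The shaft of $X$ contains every column of block $c$ before $a$, so it conceals all the inner tips that relied on $R$. It still contains all the whole blocks that it contained before, and its own tip is now a single column. The collection remains quiet.

In the second move, the tip of $X$ lies in no other extent. The inner witnesses are valid because no remaining outer extent meets block $c$. The outer witnesses are valid because inner items avoid blank columns. The resulting collection represents the outer copy and copy $(c,i)$, each advanced by one move, so it is quiet.

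**Counting.** The outer plays cause exactly $Mn$ inner deletions, and a complete inner play has $n$ deletions. After the last outer play, at most $M$ inner plays are therefore complete, and at most $M$ are unfinished. Finish them, and perform further inner plays until there have been exactly $2M$.

There are now $3M$ plays in all, with $3Mn=n'$ items. Their own splits contribute at least $\gamma n'$ to the score. Move 1 contributes another $Mn=n'/3$. ∎

**Theorem 5 (Lower bound for rectangles).** *Learning unions of $k$ rectangles from least counterexamples requires $\Omega(k\log\log k)$ membership and equivalence queries in total.*

*Proof.* Start with the strategy that inserts and deletes one item on one column, and apply Lemma 5 repeatedly. After $j$ applications, the strategy has $n_j$ items, $W_j$ columns and score at least $jn_j/3$. The quantity $m_j=2\max(n_j,W_j)$ satisfies $m_0=2$ and $m_{j+1}\le m_j^3$. Hence $n_j\le2^{3^j}$.

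Take $j=\lfloor\log_3\log_2k\rfloor$ and play the strategy $\lfloor k/n_j\rfloor$ times. This uses between $k/2$ and $k$ items and scores at least $jk/6$. Lemmas 4 and 3 complete the proof. ∎

## 5 Applications

We first return to symbolic automata. Measure an automaton over $\mathcal A_d$ by the total number of boxes in its guards, with missing transitions rejecting. Order words by length and then lexicographically.

**Corollary 1 (Symbolic automata).** *Suppose the oracle returns least counterexamples. For every $d$, automata over $\mathcal A_d$ with $k$ boxes can be learned with $O(dk\log k)$ equivalence queries and no membership queries, if time and hypothesis size are unrestricted. For $d\ge3$ and $k\ge d^2$, every learner needs $\Omega(dk\log k)$ queries in total.*

*Proof.* Such an automaton has at most $k+1$ reachable states. In the proof of Theorem 3, form the grid from all characters in the evidence. Extend each $K$-model with the states $0,\dots,K$, of which $0$ is initial, a set of final states, and a source and target for each box. This multiplies the number of models by $2^{K+1}(K+1)^{2K}$.

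Each model accepts a regular language over the grid, and the majority vote of finitely many regular languages is regular. Rounding characters down turns it into the language of a symbolic automaton. Every character of a least counterexample has its coordinates in the sets $V_j$, since otherwise one coordinate could be decreased. The rest of the count is unchanged.

For the lower bound, regard the targets of Theorem 4 as languages of one-character words. They form an ordered tree for the order on words, and the proof of Lemma 3 applies. ∎

Lemma 2 also has a consequence outside learning. Given a rectilinear polygon, possibly with holes, draw the grid through its vertices and color the cells inside it black. Extend every run vertically as far as it stays black, and remove duplicates. Up to exchanging the axes, this is the covering algorithm for which Kumar and Ramesh [10] give the ratio $O(\sqrt{\log n})$ on polygons with $n$ vertices. That is the best earlier ratio we know of.

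**Corollary 2 (Covering polygons).** *If a rectilinear polygon is a union of $k$ axis-parallel rectangles, this polynomial-time algorithm expresses it as a union of $O(k\log\log k)$ such rectangles.*

*Proof.* We may enlarge the $k$ rectangles until they are aligned with the grid. An old run $o$ has the same vertical extension as the corresponding run in row $t(o)$, because the intervening rows are black on its columns. Every output rectangle is therefore the extension of a fresh run. ∎

## 6 Related Work

*Symbolic automata.* Mens and Maler [15] learn automata over ordered alphabets from minimal counterexamples, and treat products when the partitions are monotone. Drews and D'Antoni [6] handle arbitrary predicates of the product at multiplicative cost. Argyros and D'Antoni [2] reduce automata learning, in Angluin's model [1], to learning predicates. Irie, Waga and Suenaga [9] extend $\Lambda^*$ to Mealy automata and give upper and lower bounds for their algorithm. Our lower bounds apply to every deterministic learner.

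*Learning boxes and products.* Markgraf, Stan and Lin [14] learn unions of integer boxes in polynomial time for fixed $d$, using equivalence queries together with further oracles. Maass and Warmuth [13] learn unions of boxes on a bounded grid from arbitrary counterexamples, with bounds that grow with the logarithm of the side length. Our bounds do not depend on the magnitudes of the endpoints. Caulfield and Seshia [5] study targets that are a single product of concepts.

*Ordered counterexamples.* Birkendorf, Böker and Simon [4] study finite automata with smallest counterexamples. Ben-David, Kushilevitz and Mansour [3] characterize prediction in a fixed order by the rank of a tree, which is the idea behind Definition 5. Lemma 3 adds membership queries by a counting argument in the spirit of Maass and Turán [12].

*Techniques.* The rule in Theorem 1 is known in data compression as the Lorenzo predictor [8]. Lemma 5 resembles the recursive constructions of Tarjan [16] and of Hart and Sharir [7], and the division into classes in § 3.3 is in the style of analyses of path compression.

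We leave three questions open: whether the factor $2^d$ in Theorem 1 can be made polynomial in $d$, whether Theorem 3 is tight for $k<d^2$, and whether its bound can be attained in polynomial time for fixed $d\ge3$.
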